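# A sharp logarithmic condition in viscosity approximation for asymptotically regular, asymptotically nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be an asymptotically regular self-mapping of a closed convex subset of a Hilbert space. Suppose that $T$ has a fixed point and that $T^n$ is $k_n$-Lipschitzian, where $k_n\downarrow1$. Strong convergence of the viscosity iteration $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nx_n$ is usually derived from the condition $k_n-1=o(\alpha_n)$. For steps such that $\alpha_n\downarrow0$ and $n\alpha_n$ is nondecreasing, we prove that the iteration converges strongly for all such $T$, all contractions $f$ and all starting points if and only if $(k_n-1)\log^2\alpha_n\to0$. When a resolvent step for a generalized equilibrium problem is inserted before $T^n$, the classical condition becomes necessary for a class of steps that includes $\alpha_n=(n+1)^{-s}$, $0<s<1$. Damping the resolvent step restores the logarithmic condition. That condition is also sufficient for the viscosity iteration of uniformly asymptotically regular mappings on bounded closed convex subsets of $L^p$, $1<p<\infty$.

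**Keywords:** Asymptotically nonexpansive mapping, Viscosity approximation, Generalized equilibrium problem, Length metric, Logarithmic spiral

**Mathematics Subject Classification:** 47H09, 47J25, 47J20.

## Introduction

Except where another space is specified, $H$ is a real Hilbert space, $C$ is a nonempty closed convex subset of $H$, and $P_C$ is the metric projection onto $C$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. A $\rho$-contraction is a $\rho$-Lipschitzian mapping with $\rho<1$.

Let $\{k_n\}$ be a nonincreasing sequence with limit $1$. A mapping $T:C\to C$ is *asymptotically nonexpansive with constants* $\{k_n\}$ [1] if
$$\|T^nx-T^ny\|\le k_n\|x-y\|,\qquad x,y\in C,\ n\in\mathbb N.$$
Monotonicity of the constants, which we assume throughout, can always be arranged by passing to $\sup_{m\ge n}k_m$. We write $\operatorname{Fix}(T)$ for the fixed point set. The mapping is *asymptotically regular* if $T^{n+1}x-T^nx\to0$ for each $x\in C$. It is *uniformly asymptotically regular* if this holds uniformly on bounded sets.

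Let $A:C\to H$ be $\nu$-inverse strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$ with $\nu>0$. Let $F:C\times C\to\mathbb R$ satisfy, for all $x,y,w\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tw+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

These assumptions on $A$ and $F$ remain in force below. The associated generalized equilibrium problem has the solution set
$$EP(F,A)=\{x\in C:F(x,y)+\langle Ax,y-x\rangle\ge0\ \text{for all }y\in C\}.$$

For asymptotically nonexpansive mappings, the methods of Halpern [2] and Moudafi [3] take the form
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nx_n,\tag{1}$$
where $f:C\to C$ is a contraction. Schu [4] studied the case $f=0$, and Lim and Xu [5] studied an implicit version. Later work includes that of Chidume, Li and Udomene [6], Shahzad and Udomene [7], and Ceng, Xu and Yao [8]. The standard hypothesis in this theory is
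$$\frac{k_n-1}{\alpha_n}\to0.\tag{2}$$
Building on Takahashi and Takahashi [9], Osward, Kumar and Sangago added an equilibrium step and stated the following result. Here $R_\lambda$ is the resolvent of $F$, recalled in Lemma 1.

**Theorem 1** [10] *Let $T$ be asymptotically nonexpansive and asymptotically regular, with $\Omega=\operatorname{Fix}(T)\cap EP(F,A)\ne\emptyset$. Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<a\le\lambda_n\le b<2\nu$, $\lambda_{n+1}-\lambda_n\to0$, and that (2) holds. Then the sequence*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nR_{\lambda_n}(x_n-\lambda_nAx_n)\tag{3}$$
*converges strongly to the point $z=P_\Omega f(z)$.*

We do not use this theorem. Its proof in [10] applies asymptotic regularity at points that vary with $n$, so we keep the pointwise and uniform notions apart.

Condition (2) lets the contraction at step $n$ absorb the possible expansion of $T^n$. The convergence theorems for (1) known to us assume either (2) or a summability condition that serves the same purpose. For the usual choice $\alpha_n=1/(n+1)$, condition (2) demands $k_n-1=o(1/n)$, although the definition of the class imposes no rate.

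In this paper we determine the rate that is needed. It is
$$(k_n-1)\log^2\alpha_n\to0.\tag{4}$$
Theorem 2 proves sufficiency under regularity assumptions on $T$. Theorem 3 shows that (4) is necessary and sufficient for convergence over the class of asymptotically regular mappings, whenever $\alpha_n\downarrow0$ and $n\alpha_n$ is nondecreasing. Thus for $\alpha_n=(n+1)^{-s}$, $0<s\le1$, the exact requirement is $k_n-1=o(1/\log^2n)$, whatever the value of $s$. Scheme (3) behaves differently: for $0<s<1$ its exact requirement is (2) (Theorem 4). A damped version of (3) finds common solutions under (4) (Theorem 5).

The proof of sufficiency measures distance in a length metric for which $T^n$ is nonexpansive, so the factors $k_n$ are never multiplied together. Between the scales $1$ and $\alpha_n$, an almost shortest path in this metric turns through an angle of order at most $\sqrt{k_n-1}\,\log(1/\alpha_n)$. When this angle is small, the viscosity step acts almost as it does in the norm. Logarithmic spirals attain this order and give the counterexamples.

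Two ingredients are classical. A uniformly Lipschitzian mapping is nonexpansive for an equivalent supremum metric [11], and slowly turning spirals are almost isometric [12]. Sulaver [13] recently found sharp conditions on vanishing resolvent and relaxation parameters, in a setting without the constants $k_n$. The first half of condition (C3) below is of that type.

## Preliminaries

We begin with known facts.

**Lemma 1** [14, 15] *For $\lambda>0$ and $x\in H$ there is exactly one $w=R_\lambda x\in C$ such that $F(w,y)+\lambda^{-1}\langle y-w,w-x\rangle\ge0$ for all $y\in C$. The mapping $R_\lambda$ is firmly nonexpansive.*

Put $J_\lambda=R_\lambda(I-\lambda A)$. If $F\equiv0$ and $A\equiv0$, then $J_\lambda$ is the identity of $C$.

**Lemma 2** *Let $0<a\le\lambda\le b<2\nu$ and $c=1-b/(2\nu)$. Then $J_\lambda$ is nonexpansive and $\operatorname{Fix}(J_\lambda)=EP(F,A)$. For $x\in C$ and $z\in EP(F,A)$,*
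$$\|J_\lambda x-z\|^2\le\|x-z\|^2-c\|x-J_\lambda x\|^2,\qquad\|x-J_ax\|\le2\|x-J_\lambda x\|.$$

*Proof* The fixed points are identified by Lemma 1. For $x,z\in C$ put $\xi=\lambda(Ax-Az)$. Then $\|x-z-\xi\|^2\le\|x-z\|^2-(2\nu/\lambda-1)\|\xi\|^2$, so $J_\lambda$ is nonexpansive. If $J_\lambda z=z$, firm nonexpansiveness gives
$$\|J_\lambda x-z\|^2\le\|x-z\|^2-(2\nu/\lambda-1)\|\xi\|^2-\|x-J_\lambda x-\xi\|^2.$$
Maximizing the right side over $\xi$ proves the first inequality. By Lemma 1, $w=J_\lambda x$ satisfies $w=R_a(w+\frac a\lambda(x-w)-aAx)$. Hence $\|w-J_ax\|\le\|w-x\|$, which proves the second. □

**Lemma 3** [1, 16] *If $T:C\to C$ is asymptotically nonexpansive, then $\operatorname{Fix}(T)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 4** [17] *Let $t_n\ge0$, $a_n\in(0,1)$, $\sum a_n=\infty$, and $t_{n+1}\le(1-a_n)t_n+a_ns_n$ for large $n$. If $\limsup s_n\le0$, then $t_n\to0$.*

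**Definition 1** A bounded sequence $s_n\ge0$ is *negligible* if it is almost convergent to zero:
$$\lim_{L\to\infty}\limsup_{n\to\infty}\frac1L\sum_{l=0}^{L-1}s_{n+l}=0.$$

Nonnegative null sequences are negligible. Negligibility is preserved by sums, shifts, square roots and uniform limits, and it passes to smaller nonnegative sequences. If $\{t_n\}$ is bounded and $(t_{n+1}-t_n)^+$ is negligible, then telescoping shows that $|t_{n+1}-t_n|$ is negligible. Almost convergence was used for Halpern's iteration by Shioji and Takahashi [18]. We need the following variant.

**Lemma 5** *In Lemma 4, if $a_n\downarrow0$, then the hypothesis on $\{s_n\}$ may be replaced by negligibility.*

*Proof* Fix $\eta>0$. For some $L$, every sufficiently late block of $L$ terms of $\{s_n\}$ has sum at most $L\eta$. Hence $B_n=\sup_{l\ge0}\sum_{i=n}^{n+l-1}(s_i-\eta)$ is bounded and nonnegative. Also $s_n+B_{n+1}\le\eta+B_n$. Thus $t_n'=t_n+a_nB_n$ satisfies
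$$t'_{n+1}\le(1-a_n)t_n'+a_n(\eta+a_nB_n)$$
for large $n$. Lemma 4, applied to $(t'_n-\eta)^+$, gives $\limsup t_n\le\eta$. □

We now introduce the main tool. Let $T$ be asymptotically nonexpansive with constants $\{k_n\}$, and put
$$\varrho_n(x,y)=\sup\{\|T^mx-T^my\|:m=0\text{ or }m\ge n\}.$$
For fixed $n$, call $\gamma:[0,1]\to C$ an *$r$-path* if $\varrho_n(\gamma(s),\gamma(t))\le r|s-t|$ for all $s,t$. Let $d_n(x,y)$ be the infimum of all $r$ for which an $r$-path joins $x$ to $y$.

**Lemma 6** *Each $d_n$ is a metric on $C$, and*
$$\|x-y\|\le d_{n+1}(x,y)\le d_n(x,y)\le k_n\|x-y\|,\qquad d_n(T^nx,T^ny)\le d_n(x,y).$$

*Proof* These inequalities are immediate for $\varrho_n$. They pass to $d_n$, the upper bound by using the line segment from $x$ to $y$. An $r$-path followed by an $r'$-path can be reparametrized as an $(r+r')$-path, which gives the triangle inequality. □

The next estimate replaces the expansion of $\|y-z\|^2$ about a point $x$.

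**Lemma 7** *Let $x,y,z\in C$, $r=d_n(x,z)$ and $\sigma_n=(1-k_n^{-2})^{1/2}$. For every integer $j\ge0$,*
$$d_n(y,z)^2\le r^2+k_n^2\Big(2\langle x-z,y-x\rangle+2j\sigma_nr\|y-x\|+2^j\|y-x\|^2+2^{-j}\sigma_n^2r^2\Big).$$

*Proof* Take $r'>r$ and an $r'$-path $\gamma$ from $x$ to $z$. Restricting $\gamma$ shows that $d_n(\gamma(t),z)\le(1-t)r'$. Put $v_i=2^i(x-\gamma(2^{-i}))$, so that $v_0=x-z$. Then
$$\|v_i\|\le r',\qquad\|2v_i-v_{i+1}\|\le r',\qquad k_n\|v_i\|\ge r'-2^i(r'-r).\tag{5}$$
The first two bounds hold because $\gamma$ is $r'$-Lipschitzian in norm and $2v_i-v_{i+1}=2^{i+1}(\gamma(2^{-i-1})-\gamma(2^{-i}))$. The third follows from $r\le k_n\|x-\gamma(2^{-i})\|+(1-2^{-i})r'$.

With $t=2^{-j}$ we have $d_n(y,z)\le k_n\|y-\gamma(t)\|+(1-t)r'$. Convexity of the square gives
$$d_n(y,z)^2\le(1-t)r'^2+tk_n^2\|v_j+t^{-1}(y-x)\|^2.\tag{6}$$
Expanding, and using $k_n^2-1=k_n^2\sigma_n^2$, we get
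$$d_n(y,z)^2\le r'^2+k_n^2\big(2\langle v_j,y-x\rangle+2^j\|y-x\|^2+2^{-j}\sigma_n^2r'^2\big).$$
By (5) and the parallelogram law, for each fixed $i$,
$$\|v_{i+1}-v_i\|^2\le r'^2-\|v_i\|^2\le\sigma_n^2r^2+o(1)\qquad(r'\downarrow r).$$
Hence $\|v_j-v_0\|\le j\sigma_nr+o(1)$. Let $r'\downarrow r$. □

The last lemma of this section is needed only when asymptotic regularity is not uniform.

**Lemma 8** *Let $T$ be asymptotically nonexpansive and asymptotically regular, with a fixed point. Let $\{z_n\}\subset C$ be bounded and let $\mathcal I\subset\mathbb N$ be infinite. Suppose that, for all $i\in\mathbb Z$ and $l\in\mathbb N$,*
$$\|T^{n+i+l}z_n-T^{n+i}z_n\|-\|T^{n+l}z_n-T^nz_n\|\to0\qquad(n\to\infty,\ n\in\mathcal I).$$
*Then every weak cluster point of $\{T^nz_n\}_{n\in\mathcal I}$ lies in $\operatorname{Fix}(T)$.*

*Proof* Let $w_0$ be such a point. Pass to a subsequence along which $T^{n+i}z_n\rightharpoonup w_i$ for each $i\in\mathbb Z$, and along which all mutual inner products of the vectors $T^{n+i}z_n-w_i$ converge. The limits form the Gram matrix of vectors $\xi_i$ in some Hilbert space $H'$. Put $r_i=\|\xi_i\|$ and $X_i=(w_i,\xi_i)\in H\oplus H'$.

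For $x\in H$ we have $\|T^{n+i}z_n-x\|^2\to r_i^2+\|w_i-x\|^2$. Consequently,
$$r_{i+m}^2+\|w_{i+m}-T^mw_i\|^2\le k_m^2r_i^2.\tag{7}$$
It follows that $r_m\to r:=\inf_{i\in\mathbb Z}r_i$ as $m\to+\infty$. Asymptotic regularity at $w_i$ and (7) give
$$\limsup_{m\to+\infty}\|w_{m+1}-w_m\|\le2(r_i^2-r^2)^{1/2}$$
for every $i$. Thus $w_{m+1}-w_m\to0$.

By hypothesis, $X_i\mapsto X_{i+1}$ is an isometry of the bounded set $\{X_i\}$ onto itself. It extends to an affine isometry of the closed affine hull, and the extension fixes the Chebyshev center of the set. By von Neumann's mean ergodic theorem, the extension has a fixed point $\bar X=(\bar w,\bar\xi)$ such that
$$\frac1L\sum_{l=0}^{L-1}X_{i+l}\to\bar X\quad\text{uniformly in }i\in\mathbb Z.$$
Since $w_{m+1}-w_m\to0$, this forces $w_m\to\bar w$ as $m\to+\infty$. Letting $i\to+\infty$ in (7) gives $\|\bar w-T^m\bar w\|^2\le(k_m^2-1)r^2$. Hence $T^m\bar w\to\bar w$, and $T\bar w=\bar w$.

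Put $c_i=\|X_i-(\bar w,0)\|^2=r_i^2+\|w_i-\bar w\|^2$. Since $\|X_i-\bar X\|$ is constant, $c_i$ is a continuous affine function of $X_i$. Its averages over blocks of length $L$ therefore converge uniformly to a constant. That constant is $r^2$, because $c_i\to r^2$ as $i\to+\infty$. As $\bar w$ is fixed, $c_0\le k_m^2c_{-m}$. Therefore
$$r_0^2+\|w_0-\bar w\|^2=c_0\le\liminf_{m\to\infty}c_{-m}\le r^2\le r_0^2,$$
and $w_0=\bar w$. □

## Main results

We treat (1) and (3) together. Given $x_1\in C$, $\alpha_n\in(0,1)$, $\beta_n\in(0,1]$ and $0<a\le\lambda_n\le b<2\nu$, define
$$\begin{cases}z_n=(1-\beta_n)x_n+\beta_nR_{\lambda_n}(x_n-\lambda_nAx_n),\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nz_n.\end{cases}\tag{8}$$
This is (1) when $F\equiv0$ and $A\equiv0$, and it is (3) when $\beta_n\equiv1$.

**Theorem 2** *Let $T:C\to C$ be asymptotically nonexpansive with constants $\{k_n\}$, let $f:C\to C$ be a $\rho$-contraction, and suppose that $\Omega=\operatorname{Fix}(T)\cap EP(F,A)\ne\emptyset$. Let $\{x_n\}$ be given by (8), where*

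(C1) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(C2) $(k_n-1)\log^2\alpha_n\to0$;

(C3) $\alpha_n/\beta_{n+1}\to0$ *and* $(k_n-1)\beta_n\log^2(e/\beta_n)=o(\alpha_n)$.

*Condition (C3) may be omitted when $F\equiv0$ and $A\equiv0$. Assume also one of the following:*

(R1) $x_n-Tx_n\to0$;

(R2) *$T$ is uniformly asymptotically regular;*

(R3) *$T$ is asymptotically regular and $\{\alpha_n\}$ is nonincreasing.*

*Then $\{x_n\}$ converges strongly to the unique point $z$ with $z=P_\Omega f(z)$.*

*Proof* The point $z$ exists by Lemmas 2 and 3 and the contraction principle. Put $y_n=T^nz_n$ and
$$V_n=d_n(x_n,z)^2,\qquad Y_n=d_n(y_n,z)^2,\qquad b_n=\langle f(z)-z,y_n-z\rangle,$$
$$\delta_n=\|x_n-J_{\lambda_n}x_n\|,\qquad G_n=\tfrac c4\beta_n\delta_n^2.$$
Note that $\sigma_n^2\le2(k_n-1)$. All estimates below are for large $n$.

*Step 1: the equilibrium step.* By Lemma 6, $Y_n\le d_n(z_n,z)^2$. Apply Lemma 7 with $x=x_n$, $y=z_n$ and the integer $j$ for which $\frac12<2^j\beta_n\le1$. By Lemma 2,
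$$2\langle x_n-z,J_{\lambda_n}x_n-x_n\rangle+\delta_n^2\le-c\delta_n^2.$$
Hence
$$\begin{aligned}Y_n&\le V_n+k_n^2\beta_n\big(-c\delta_n^2+2j\sigma_n\sqrt{V_n}\,\delta_n+2\sigma_n^2V_n\big)\\&\le V_n+k_n^2\beta_n\big(-\tfrac c2\delta_n^2+(\tfrac2cj^2+2)\sigma_n^2V_n\big).\end{aligned}$$
Condition (C3) now gives
$$Y_n\le(1+o(\alpha_n))V_n-2G_n.\tag{9}$$
If $F\equiv0$ and $A\equiv0$, then $z_n=x_n$ and $\delta_n=0$, so (9) holds without (C3).

*Step 2: the viscosity step.* Write $x_{n+1}=y_n+\alpha_n\xi_n$, where $\xi_n=f(x_n)-y_n$. By (9), $Y_n+\|\xi_n\|^2=O(1+V_n)$. Put $\tau_n=\max\{\sigma_n,\alpha_n\}$ and choose the integer $j_n\ge0$ with
$$\tau_n/2<2^{j_n}\alpha_n\le\tau_n.\tag{10}$$
Then $j_n\le\log_2(1/\alpha_n)$, so $j_n\sigma_n\to0$ by (C2). Lemmas 6 and 7 give
$$\begin{aligned}V_{n+1}&\le d_n(x_{n+1},z)^2\\&\le Y_n+k_n^2\alpha_n\big(2\langle y_n-z,\xi_n\rangle+2j_n\sigma_n\sqrt{Y_n}\|\xi_n\|+\tau_n\|\xi_n\|^2+2\sigma_nY_n\big)\\&\le Y_n+2\alpha_n\langle y_n-z,\xi_n\rangle+o(\alpha_n)(1+V_n).\end{aligned}$$
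Since $\xi_n=(f(x_n)-f(z))+(f(z)-z)-(y_n-z)$, we also have
$$2\langle y_n-z,\xi_n\rangle\le\rho(V_n+Y_n)+2b_n-2k_n^{-2}Y_n.\tag{11}$$
Thus
$$V_{n+1}\le(1-(2-\rho)\alpha_n)Y_n+\rho\alpha_nV_n+2\alpha_nb_n+o(\alpha_n)(1+V_n).$$
The coefficient of $Y_n$ is eventually at least $\frac12$. Insert (9) and put $a_n=(1-\rho)\alpha_n$. The coefficient of $V_n$ becomes $1-2a_n+o(\alpha_n)$, so
$$V_{n+1}\le(1-a_n)V_n-G_n+2\alpha_nb_n+o(\alpha_n).\tag{12}$$
By (9), $2b_n\le\frac{1-\rho}2V_n+O(1)$. Hence $V_{n+1}\le(1-a_n/2)V_n+O(a_n)$, and $\{V_n\}$ is bounded. So are $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$, and $x_{n+1}-y_n\to0$.

*Step 3: reduction to weak cluster points.* We use a subsequence argument in the spirit of Maingé [19]. Lemma 2 gives $G_n\le V_n/4$, so it suffices to prove that $U_n=V_n-G_n$ tends to $0$. By (12),
$$U_{n+1}\le(1-a_n)U_n+\alpha_n(s_n+o(1)),\qquad s_n=\Big(2b_n-\frac{G_{n+1}}{\alpha_n}\Big)^+.\tag{13}$$
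The sequence $\{s_n\}$ is bounded.

We claim that $s_n\to0$ along any subsequence on which all weak cluster points of $\{y_n\}$ belong to $\operatorname{Fix}(T)$. Otherwise there is a further subsequence with $s_n\ge\eta>0$ and $y_n\rightharpoonup w\in\operatorname{Fix}(T)$. Along it $G_{n+1}=O(\alpha_n)$, so $\delta_{n+1}\to0$ by (C3). This is trivial if $F\equiv0$ and $A\equiv0$.

By Lemma 2, $x_{n+1}-J_ax_{n+1}\to0$ along this subsequence. Lemma 3 applied to $J_a$ gives $w\in EP(F,A)$. Then $b_n\to\langle f(z)-z,w-z\rangle\le0$, which contradicts $s_n\ge\eta$. This proves the claim.

Under (R1) or (R2) we have $y_n-Ty_n\to0$. Lemma 3 and the claim give $s_n\to0$, and Lemma 4 finishes the proof.

*Step 4: the case (R3).* By (12), $G_n\le V_n-V_{n+1}+O(\alpha_n)$, so $\{G_n\}$ is negligible. Since $\|z_n-x_n\|^2\le4G_n/c$, the sequence $\kappa_n=\|z_{n+1}-y_n\|$ is negligible.

The numbers $D_n^l=\|T^lz_n-z_n\|$ are bounded uniformly in $n$ and $l$, and
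$$D_{n+1}^l\le k_nD_n^l+(1+k_1)\kappa_n.$$
Hence $|D_{n+1}^l-D_n^l|$ is negligible for each $l$. So is
$$\chi_n=\kappa_n+\kappa_{n+1}+\sum_{l\ge1}2^{-l}|D_{n+2}^l-D_n^l|.$$

Consider a subsequence on which $\chi_n\to0$. Along it,
$$\|z_{n+2}-T^{2n+1}z_n\|\le\kappa_{n+1}+k_1\kappa_n\to0.$$
For fixed $i\in\mathbb Z$ and $l\in\mathbb N$ it follows that
$$D_{n+2}^l-o(1)\le k_{n+1-i}\|T^{n+i+l}z_n-T^{n+i}z_n\|\le k_{n+1-i}k_{n+i}D_n^l.$$
Thus $\|T^{n+i+l}z_n-T^{n+i}z_n\|=D_n^l+o(1)$. By Lemma 8 and the claim, $s_n\to0$ along this subsequence.

Consequently, for each $\eta>0$ there is a constant $K$ with $s_n\le\eta+K\chi_n$ for all large $n$. So $\{s_n\}$ is negligible, and Lemma 5 applied to (13) gives $U_n\to0$. □

We turn to necessity. The counterexamples are assembled from planar pieces, one for each step of the iteration. We identify the Euclidean plane with $\mathbb C$.

**Definition 2** A *$(K,\rho,\alpha)$-cell* consists of:

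- a $K$-Lipschitzian curve $\gamma:\mathbb R\to\mathbb C$ with $\gamma(0)=0$;
- a number $P\in[1,\infty]$ and a nonexpansive $g:\mathbb C\to\mathbb R$ with $g\le P$ and $g(\gamma(s))=\min\{s,P\}$;
- a point $\zeta\in\mathbb C$ with $|\zeta|\le\rho$;
- an orthogonal projection $\Pi$ of the plane.

Its *gain* is $\Gamma=g\big(\Pi[(1-\alpha)\gamma(1)+\alpha\zeta]\big)$.

**Lemma 9** *Fix $\{k_n\}$, $\{\alpha_n\}\subset(0,1)$ and $\rho\in[0,1)$. Suppose that for every $q\in\mathbb N$ and $\Lambda>0$ there are integers $M,N>q$ with $1<k_N\le2$, and $(k_N,\rho,\alpha_n)$-cells with gains $\Gamma_n>0$ for $q<n\le M$, such that*
$$\sum_{n=q+1}^M\log\Gamma_n-\frac{M^2}N\log k_N\ge\Lambda.\tag{14}$$
*Then there exist on $\ell^2$ a mapping $T$, a linear $\rho$-contraction $f$ and an orthogonal projection $\Pi$ such that:*

1. *$T$ is asymptotically nonexpansive with constants $\{k_n\}$ and uniformly asymptotically regular, and $T^mx\to0$ for every $x$;*
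2. *the iteration $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^n\Pi x_n$ is unbounded for some $x_1$.*

*If the projection of every cell is the identity, then $\Pi=I$.*

*Proof* For each $j\in\mathbb N$ we construct a system in which the iteration starts at norm at most $2^{-j}$ and reaches norm at least $j$. We then take the direct sum.

*Parameters.* Put $q=2j^24^j$ and $\Lambda=\log(j2^j)-\sum_{n\le q}\log(1-\alpha_n)$. Choose $M$, $N$ and cells $(\gamma_n,P_n,g_n,\zeta_n,\Pi_n)$ satisfying (14). Set $\mu=k_N^{-1/N}$, so that $1-1/q\le\mu<1$.

Put $\Gamma_n=1-\alpha_n$ for $n\le q$, and define
$$s_n=\mu^nr_n,\qquad r_{n+1}=\Gamma_ns_n\qquad(1\le n\le M).$$
Here $r_1>0$ is chosen so that $\max_{n\le M+1}r_n=j$. By (14), $r_{M+1}/r_1\ge j2^j$, and hence $r_1\le2^{-j}$.

*The space.* Let $E=\ell^2(\mathbb Z)$ and let $U$ be the right shift. Let $u_m$ be $q^{-1/2}$ times the indicator of $\{m,\dots,m+q-1\}$. Then
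$$Uu_m=u_{m+1},\qquad\langle u_m,u_{m'}\rangle=(1-|m-m'|/q)^+.$$
Put $\Delta_n=n(n+1)/2$ and $e_n=u_{\Delta_n}$ for $n\ge0$. Each $e_n$ with $n\ge q$ is orthogonal to all the other $e_{n'}$. Decompose $E$ orthogonally, and enlarge it, as follows:
$$E=E_0\oplus\bigoplus_{q<n\le M}\mathbb Re_n\ \subset\ H_j=E_0\oplus\bigoplus_{q<n\le M}\mathbb Ce_n.$$

Define $h:E\to H_j$, $g:H_j\to E$ and $\Pi:H_j\to H_j$ coordinatewise. They are the identity on $E_0$. On the $n$th summand they are, respectively,
$$s\mapsto s_n\gamma_n(s/s_n),\qquad x\mapsto s_ng_n(x/s_n),\qquad\Pi_n.$$
Then $h$ is $k_N$-Lipschitzian, $g$ is nonexpansive, and both fix $0$. The composition $Q=gh$ is the metric projection of $E$ onto $\{y:\langle y,e_n\rangle\le s_nP_n,\ q<n\le M\}$.

*The mapping.* Let $B=\{y\in E:\|Uy-y\|\le2^{-j}\}$, a closed convex set. Put
$$S=\mu UP_B,\qquad T=hSg.$$
Since $T^m=h(SQ)^{m-1}Sg$, the mapping $T^m$ is $k_N\mu^m$-Lipschitzian. This constant is at most $k_m$ for $m\le N$ and at most $1$ for $m\ge N$. Also $\|T^mx\|\le2\mu^m\|x\|$.

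To estimate displacements, put $y_i=(SQ)^iSgx$ and $y_i'=P_BQy_i$. Both projections fix $0$, so
$$\|y_{i+1}\|^2\le\|y_i\|^2-\tfrac12\|y_i'-y_i\|^2.$$
Hence $\|y_i'-y_i\|\le\sqrt{2/m}\,\|x\|$ for some $0\le i<m$. Moreover $y_{i+1}=\mu Uy_i'$ with $y_i'\in B$, and $\|y_{i+1}-y_i\|$ is nonincreasing in $i$. As $T^mx=h(y_{m-1})$, we obtain
$$\|T^{m+1}x-T^mx\|\le2^{1-j}+2\big(1/q+\sqrt{2/m}\big)\|x\|.\tag{15}$$

*The trajectory.* Define
$$x_{n+1}=\begin{cases}r_{n+1}e_n,&0\le n\le q,\\ s_n[(1-\alpha_n)\gamma_n(1)+\alpha_n\zeta_n]e_n,&q<n\le M.\end{cases}$$
Then $g\Pi x_n=r_ne_{n-1}$, so $\|x_n\|\ge r_n$ for $n\le M+1$.

The vectors $x_{q+1},\dots,x_M$ are orthogonal to one another and to $x_1,\dots,x_q$. Let $f$ be the linear mapping that sends $x_n$ to $s_n\zeta_ne_n$ for $q<n\le M$ and vanishes on the orthogonal complement of these $x_n$. The images are orthogonal and $s_n\le\|x_n\|$, so $\|f\|\le\rho$.

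We check that $T^n\Pi x_n=h(s_ne_n)$ for $n\le M$. It suffices to show that $P_B$ and $Q$ fix each vector
$$y=\mu^ir_nu_{\Delta_{n-1}+i},\qquad0\le i<n.$$
First, $\|Uy-y\|\le j\sqrt{2/q}=2^{-j}$, so $y\in B$. Next, for $l>q$ the product $\langle y,e_l\rangle$ vanishes unless $l\in\{n-1,n\}$. For $l=n-1$ it is at most $r_n=\Gamma_{n-1}s_{n-1}\le P_{n-1}s_{n-1}$. For $l=n$ it equals
$$s_n\mu^{-(n-i)}\big(1-(n-i)/q\big)^+,$$
which is at most $s_n\le s_nP_n$ by Bernoulli's inequality. Thus $Qy=y$. It follows that $x_1,\dots,x_{M+1}$ satisfy the iteration in assertion 2.

*The direct sum.* Take the direct sums of these mappings and starting points in $\bigoplus_jH_j\cong\ell^2$. The Lipschitz bounds are preserved, and $T^mx\to0$ by dominated convergence. Uniform asymptotic regularity follows by using $\|T^mx\|\le2\mu^m\|x\|$ in finitely many summands and (15) in the others. The $j$th component of the iteration reaches norm at least $j$, so the iteration is unbounded. □

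**Theorem 3** *Let $k_n\downarrow1$. Let $\{\alpha_n\}\subset(0,1)$ be nonincreasing with limit $0$, and let $\{n\alpha_n\}$ be nondecreasing. The following are equivalent.*

(a) $(k_n-1)\log^2\alpha_n\to0$.

(b) *Let $T$ be any asymptotically regular, asymptotically nonexpansive self-mapping of a closed convex subset of a Hilbert space, with constants $\{k_n\}$ and with a fixed point. Then (1) converges strongly to $z=P_{\operatorname{Fix}(T)}f(z)$ for every contraction $f$ and every $x_1$.*

(c) *Let $T:\ell^2\to\ell^2$ be any uniformly asymptotically regular, asymptotically nonexpansive mapping with constants $\{k_n\}$ all of whose orbits converge to $0$. Then (1) is bounded for every linear contraction $f$ and every $x_1$.*

*Proof* Since $\alpha_n\ge\alpha_1/n$, condition (C1) holds. Hence (a) implies (b) by Theorem 2. Clearly (b) implies (c). We assume that (a) fails and verify the hypothesis of Lemma 9 with identity projections.

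*Spiral cells.* For $\alpha\in(0,1)$ and $\vartheta\in[0,1]$, put $P=1/(1-\alpha)$ and $\kappa=\vartheta/\log(1/\alpha)$. Define
$$\gamma(s)=\begin{cases}P-P(1-s/P)^{1-\mathrm i\kappa},&s<P,\\P,&s\ge P,\end{cases}\qquad g(x)=P-|P-x|,\qquad\zeta=\rho e^{\mathrm i\vartheta/2}.$$
Then $\gamma(0)=0$, $g(\gamma(s))=\min\{s,P\}$, and $\gamma$ is $\sqrt{1+\kappa^2}$-Lipschitzian. Since $1-1/P=\alpha$, we have $(1-\alpha)\gamma(1)=1-\alpha e^{\mathrm i\vartheta}$. Also $g(1+\alpha)=1+\alpha$, because $1+\alpha\le P$. Nonexpansiveness of $g$ therefore gives
$$\Gamma\ge1+\alpha-\alpha|1+e^{\mathrm i\vartheta}-\zeta|=1+\alpha\big(1+\rho-2\cos(\vartheta/2)\big).\tag{16}$$

*Choice of the cells.* There is $\theta\in(0,1]$ such that $(k_N-1)\log^2\alpha_N\ge8\theta^2$ for infinitely many $N$. Put $\omega=1-\cos(\theta/2)$ and $\rho=1-\omega/8$.

Fix $q$ and take such an $N$ large. Let $m$ be the least index with $\alpha_m\le\alpha_N^{1/4}$, and put
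$$W=m\alpha_m\ge\alpha_1,\qquad M=\lfloor m/\alpha_m\rfloor.$$
Then $m\le N$, and $m\to\infty$ as $N\to\infty$. Monotonicity of $n\alpha_n$ gives $\alpha_m\ge\frac12\alpha_{m-1}\ge\frac12\alpha_N^{1/4}$ and $N\ge W/\alpha_N$. Hence
$$\frac{M^2}N\le\frac{W\alpha_N}{\alpha_m^4}\le16W.$$
The same monotonicity gives
$$\sum_{n=m}^M\alpha_n\ge\sum_{n=m}^M\frac Wn\ge W\log\frac1{\alpha_m},\qquad\sum_{n<m}\alpha_n\le\int_0^m\min\Big\{1,\frac Wt\Big\}dt=W\Big(1+\log\frac1{\alpha_m}\Big).$$

For $q<n<m$ use the spiral cell with $\alpha=\alpha_n$ and $\vartheta=0$. By (16), $\log\Gamma_n\ge-\omega\alpha_n/4$.

For $m\le n\le M$ use $\alpha=\alpha_n$ and $\vartheta=\theta$. Here $\kappa\le4\theta/\log(1/\alpha_N)$, so
$$\sqrt{1+\kappa^2}\le1+8\theta^2/\log^2\alpha_N\le k_N.$$
By (16), $\Gamma_n\ge1+\omega\alpha_n$, and so $\log\Gamma_n\ge\omega\alpha_n/2$.

The left side of (14) is therefore at least
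$$W\Big(\frac\omega4\log\frac1{\alpha_m}-\frac\omega4-16\Big),$$
which tends to infinity with $N$. Lemma 9 shows that (c) fails. □

The undamped equilibrium step changes the answer.

**Theorem 4** *Let $k_n\downarrow1$, and let $\{\alpha_n\}\subset(0,1)$ satisfy (C1) and $\sum_{i\le n}\alpha_i=O(n\alpha_n)$. Consider (3) over all choices of $H$, $C$, $F$, $A$, $f$, $x_1$ and $\{\lambda_n\}$ allowed in Theorem 2, and all uniformly asymptotically regular $T$ with constants $\{k_n\}$ and $\Omega\ne\emptyset$. It converges strongly for all these data if and only if $(k_n-1)/\alpha_n\to0$. Otherwise it is unbounded for some of them.*

*Proof* For $\beta_n\equiv1$, conditions (2) and (C1) imply (C2) and (C3). So sufficiency follows from Theorem 2.

Suppose that (2) fails, and put $\Sigma_N=\sum_{n\le N}\alpha_n$. There is $c_0\in(0,1]$ such that $N(k_N-1)\ge c_0\Sigma_N$ for infinitely many $N$. Put $\rho=1-c_0/800$. Fix $q$, and take such an $N$ so large that $\varepsilon=k_N-1\le1-\rho$.

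Let $\varphi=\arccos(1/k_N)$. Use the cells with
$$\gamma(s)=k_Ne^{\mathrm i\varphi}s,\qquad g=\operatorname{Re},\qquad P=\infty,\qquad\zeta=\rho e^{\mathrm i\varphi},$$
and with $\Pi$ the projection onto $\mathbb Re^{\mathrm i\varphi/2}$. Their gains are
$$\Gamma_n=\big((1-\alpha_n)k_N+\alpha_n\rho\big)\cos^2\frac\varphi2=\Big(1+\frac\varepsilon2\Big)\Big(1-\alpha_n+\frac{\alpha_n\rho}{k_N}\Big).$$
Since $1-\rho/k_N\le2(1-\rho)$, we get $\log\Gamma_n\ge\varepsilon/4-4(1-\rho)\alpha_n$.

Take $M=\lfloor N/8\rfloor$. For large $N$, the left side of (14) is at least
$$\frac{(M-q)\varepsilon}4-\frac{M\varepsilon}8-\frac{c_0\Sigma_N}{200}\ge\frac{N\varepsilon}{100}-\frac{c_0\Sigma_N}{200}\ge\frac{c_0\Sigma_N}{200},$$
which tends to infinity.

Let $T$, $f$ and $\Pi$ be given by Lemma 9. Take $C=\ell^2$, $F\equiv0$, $A=I-\Pi$ and $\lambda_n=1$. Then $A$ is $1$-inverse strongly monotone, $J_1=\Pi$ and $\Omega=\{0\}$. So (3) is the unbounded iteration of Lemma 9. □

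These counterexamples use infinite dimension and a nonconstant contraction. The logarithmic threshold already appears for Halpern's iteration on a compact set.

**Example 1** *Let $\alpha_n=1/(n+1)$ and $k_n=1+c_0/\log^2(n+1)$, with any $c_0>0$. There are a compact convex $C\subset\mathbb R^3$, a uniformly asymptotically regular $T:C\to C$ with constants $\{k_n\}$, and a constant mapping $f\equiv u$ such that (1), for some $x_1$, converges to a point other than $P_{\operatorname{Fix}(T)}u$.*

*Proof* Choose $\theta\in(0,1]$ with $40\theta^2\le c_0$. Let $C=\{(\xi,t)\in\mathbb C\times\mathbb R:|\xi|\le1,\ 0\le t\le1\}$. The function $S(t)=t(1+t^4)^{-1/4}$ is increasing and nonexpansive on $[0,1]$, and
$$S^m(t)=t(1+mt^4)^{-1/4}\le(1+m)^{-1/4}.$$
For $r\ge0$ and $0<t<1$ put
$$\phi(r,t)=\begin{cases}\theta,&r\le t^2,\\ \theta(\log r/\log t-1),&t^2\le r\le t,\\0,&r\ge t,\end{cases}$$
and put $\phi(r,0)=0$. Define $h(r,t)=(re^{\mathrm i\phi(r,t)},t)$ and $T(\xi,t)=h(|\xi|,S(t))$. Then $T^m(\xi,t)=h(|\xi|,S^m(t))$.

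Since $\|h(r,t)-(r,t)\|\le\theta t$, the mapping $h$ is continuous at $t=0$, and $T^m(\xi,t)\to(|\xi|,0)$ uniformly. So $T$ is uniformly asymptotically regular and $\operatorname{Fix}(T)=[0,1]\times\{0\}$.

For $t>0$ the function $\phi$ is locally Lipschitzian. Almost everywhere,
$$\|dh\|^2=dr^2+dt^2+r^2d\phi^2,\qquad r|\phi_r|\le\frac\theta{|\log t|},\qquad r|\phi_t|\le\frac{2\theta}{|\log t|}.$$
Hence $T^m$ has Lipschitz constant at most $(1+80\theta^2/\log^2(m+1))^{1/2}\le k_m$.

Take $u=(\frac12(1-e^{\mathrm i\theta}),1)$ and $x_1=(\frac12,1)$, and write $\Delta_n=n(n+1)/2$. We show by induction that $x_n=(\frac1{2n},t_n)$ with $t_n\ge S^{\Delta_{n-1}}(1)$. If this holds for $n$, then
$$S^n(t_n)^2\ge(1+\Delta_n)^{-1/2}\ge\frac1{2n}.$$
Thus $T^nx_n=(e^{\mathrm i\theta}/(2n),S^n(t_n))$, and
$$x_{n+1}=\Big(\frac1{2(n+1)},\frac{1+nS^n(t_n)}{n+1}\Big).$$
The last coordinate is at least $S^n(t_n)$, which completes the induction. So $x_n\to(0,0)$, whereas $P_{\operatorname{Fix}(T)}u=(\frac12(1-\cos\theta),0)$. □

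## Applications

Damping removes the obstruction in Theorem 4. Common solutions can then be approximated under the same rate condition as fixed points.

**Theorem 5** *Let $\{\alpha_n\}$ be as in Theorem 3 and suppose that (4) holds. Let $T$ be asymptotically regular and asymptotically nonexpansive with constants $\{k_n\}$, let $f$ be a contraction, and suppose that $\Omega\ne\emptyset$. Put*
$$\eta_n=(k_n-1)\log^2(e/\alpha_n)+\frac1n,\qquad\beta_n=\min\{1,\alpha_n\eta_n^{-1/2}\}.$$
*Then (8) converges strongly to $z=P_\Omega f(z)$.*

*Proof* We have $\eta_n\to0$ and $\alpha_n\le2\alpha_{n+1}$. Hence $\alpha_n/\beta_{n+1}\le2\max\{\alpha_{n+1},\eta_{n+1}^{1/2}\}\to0$. Eventually $\beta_n\ge\alpha_n$, and then
$$(k_n-1)\beta_n\log^2(e/\beta_n)\le\alpha_n\eta_n^{1/2}.$$
So (C3) holds, and Theorem 2 applies. □

**Remark 1** For $F\equiv0$ we have $R_\lambda=P_C$, so Theorem 5 covers variational inequalities. The damping can also be chosen without knowing the values $k_n$. By Theorem 2, the choices $\alpha_n=1/(n+1)$ and $\beta_n=\log(n+1)/(n+1)$ work for every asymptotically regular $T$ with $\Omega\ne\emptyset$ and $k_n-1=o(1/\log^3n)$. We do not claim that (C3) is optimal for every sequence $\{\beta_n\}$.

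Finally, the same condition is sufficient in every $L^p$ with $1<p<\infty$.

**Theorem 6** *Let $C$ be a nonempty bounded closed convex subset of a real space $L^p$, $1<p<\infty$. Let $T:C\to C$ be uniformly asymptotically regular and asymptotically nonexpansive with constants $\{k_n\}$, and let $f:C\to C$ be a $\rho$-contraction. If $\{\alpha_n\}\subset(0,1)$ satisfies (C1) and (C2), then (1) converges strongly to a fixed point of $T$.*

*Proof* Let $\mathcal J$ be the normalized duality mapping. It is uniformly continuous on bounded sets, and
$$\|v+w\|^2\le\|v\|^2+2\langle w,\mathcal J(v+w)\rangle.\tag{17}$$
Put $y_n=T^nx_n$, so that $y_n-Ty_n\to0$.

We first find the limit by the standard implicit-path argument [5, 7]. Let $t_m=\sqrt{k_m-1}+1/m$ and $D=\operatorname{diam}C$. For large $m$, the contraction principle gives $w_m\in C$ with $w_m=t_mf(w_m)+(1-t_m)T^mw_m$. Uniform asymptotic regularity gives $w_m-Tw_m\to0$. Pairing the equation with $\mathcal J(w_m-y)$, where $y\in C$, yields
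$$t_m\langle f(w_m)-w_m,\mathcal J(y-w_m)\rangle\le(k_m-1)D^2+D\|T^my-y\|.\tag{18}$$

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and put $\psi(y)=\lim_{\mathcal U}\|w_m-y\|^2$. By uniform convexity, $\psi$ has a unique minimizer $z$ on $C$, and every minimizing sequence converges to it. Since $\psi(T^iz)\le k_i^2\psi(z)$, we get $T^iz\to z$ and $Tz=z$.

Minimality in the direction $f(z)-z$, together with (17), gives $\lim_{\mathcal U}\langle f(z)-z,\mathcal J(w_m-z)\rangle\le0$. On the other hand, (18) with $y=z$ gives
$$(1-\rho)\|w_m-z\|^2\le\langle f(z)-z,\mathcal J(w_m-z)\rangle+o(1).$$
So $w_m\to z$ along $\mathcal U$. Now put $y=y_n$ in (18), divide by $t_m$, let $n\to\infty$, and then let $m\to\infty$ along $\mathcal U$. We obtain
$$\limsup_nb_n\le0,\qquad b_n=\langle f(z)-z,\mathcal J(y_n-z)\rangle.\tag{19}$$

Lemma 6 and inequalities (5) and (6) hold in any normed space. To replace the parallelogram law, put $\Phi(s)=|s|^{p/2}\operatorname{sgn}s$. There is $c_p>0$ such that
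$$c_p|\Phi(s)-\Phi(t)|^2\le\tfrac12\big(|s|^p+|2t-s|^p\big)-|t|^p\qquad(s,t\in\mathbb R).\tag{20}$$
This is clear for $t=0$, and by homogeneity we may otherwise take $t=1$. The right side divided by $|\Phi(s)-1|^2$ is then positive and continuous for $s\ne1$. It has positive limits at $1$ and at $\pm\infty$, which proves (20).

Define $V_n$, $Y_n$, $\xi_n$ and $j_n$ as in the proof of Theorem 2. Here $Y_n\le V_n$. Use (5) and (6) with $x=y_n$, $y=x_{n+1}$ and $j=j_n$. Choose $r'$ so close to $r=\sqrt{Y_n}$ that
$$r'^2\le Y_n+\alpha_n^2,\qquad r'^p-\|v_i\|^p\le r^p(1-k_n^{-p})+\alpha_n\quad(0\le i\le j_n).$$
Integrating (20) gives $c_p\|\Phi\circ v_{i+1}-\Phi\circ v_i\|_2^2\le r'^p-\|v_i\|^p$. Hence, by (C2),
$$\|\Phi\circ v_{j_n}-\Phi\circ v_0\|_2=O\big(j_n\sqrt{k_n-1+\alpha_n}\big)\to0.$$
The inverse of the Mazur map $v\mapsto\Phi\circ v$ is uniformly continuous on bounded sets [20, Chapter 9]. Thus $\|v_{j_n}-(y_n-z)\|\to0$.

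By (10), $2^{j_n}\alpha_n\xi_n\to0$ and $2^{-j_n}(k_n^2-1)=o(\alpha_n)$. So (6) and (17) give
$$V_{n+1}\le Y_n+2\alpha_n\langle\xi_n,\mathcal J(y_n-z)\rangle+o(\alpha_n).$$
Estimating the pairing as in (11) and using $Y_n\le V_n$, we obtain
$$V_{n+1}\le(1-2(1-\rho)\alpha_n)V_n+\alpha_n(2b_n+o(1)).$$
By (19) and Lemma 4, $x_n\to z$. □

**Remark 2** Three independent Gaussian random variables span an isometric copy of Euclidean $\mathbb R^3$ in $L^p[0,1]$. So Example 1 can be realized in each of these spaces. For $\alpha_n=1/(n+1)$, a bound $k_n-1\le c_0/\log^2(n+1)$ therefore does not guarantee the correct limit in any of them, however small $c_0>0$ is.
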